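\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\noindent
RECOVERY OF THE EXACT PARETO SET\\
FROM SAMPLE AVERAGE APPROXIMATIONS,\\
WITH APPLICATION IN INSURANCE
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A multiobjective stochastic optimization problem is replaced by a sequence of problems with sampled feasible sets and estimated objectives. A recent theorem of Norkin places the limits of their approximate solutions between two sets of weakly $\epsilon$-efficient points. We construct a selection rule whose output converges in Hausdorff distance to the Pareto set itself, in the space of decisions. It applies to every semialgebraic or globally subanalytic problem with a compact feasible set and bounded upper semicontinuous criteria. Errors of power order yield convergence of power order, and the rule needs none of the constants or exponents involved. Convexity, proper efficiency and uniqueness are not assumed. A variant covers expectations of subanalytic integrands under subanalytic densities. For multi-criteria random search the convergence holds with probability one under a moment condition of any order above one. No such rule exists for the class of all infinitely differentiable criteria. The results are applied to dividend control of an insurance company.
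\end{abstract}

\section{Introduction}

A stochastic system turns a decision $x\in X\subset\R^n$ and a random factor $\omega$ into an output $f(x,\omega)\in\R^m$. Decisions are compared through the indicators $F(x)=\E f(x,\omega)$, all of which are to be maximized. The object of interest is the Pareto set $P$: the decisions at which no indicator can be raised without lowering another. In computations $X$ is replaced by a sample $X_i$, and $F$ by an estimate $F^i$. We ask whether $P$ can be recovered from these data.

For $\epsilon\in\R^m$ let $X^*(\epsilon)$ be the set of $x\in X$ for which no $y\in X$ satisfies $F(y)>F(x)+\epsilon$ in every component. Define $X_i^*(\epsilon)$ likewise from $(X_i,F^i)$. Norkin \cite[Theorem 1]{Norkin} proved that if $F^i$ converges to $F$ graphically from below and $\epsilon_i\to\epsilon$, then
\begin{equation}\label{sandwich}
X^*(\epsilon')\subseteq\liminf_i X_i^*(\epsilon_i)\subseteq\limsup_i X_i^*(\epsilon_i)\subseteq X^*(\epsilon)\qquad(\epsilon'<\epsilon).
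\end{equation}
He deduced the same inclusions for random search with continuous $F$ \cite[Theorem 2]{Norkin}. The two ends of (\ref{sandwich}) need not agree. More importantly, even $X^*(0)$ is only the weakly efficient set, which can be far from $P$. If one criterion is the survival probability of an insurer, then every policy that survives surely is weakly efficient, however poor its dividends.

Our main result, Theorem \ref{main}c), replaces these inclusions by convergence to $P$ with a rate. In its simplest case it says the following. Suppose that the problem is semialgebraic and that the approximation error is $O(i^{-\beta})$ for some unknown $\beta>0$. Then one explicit rule, the same for all such problems, selects sets $\hat X_i\subseteq X_i$ with
\[
d_H(\hat X_i,P)=O(i^{-\theta})\quad\text{for some }\theta>0,
\]
where $d_H$ is the Hausdorff distance. The criteria may be nonconvex and discontinuous. Without any algebraic assumption, the construction still recovers the front $F(P)$ and closes the gap in (\ref{sandwich}). Theorem \ref{mrs} transfers these conclusions to random search.

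We use two hypotheses absent from (\ref{sandwich}): tameness of the problem, for the recovery of $P$, and a rough prior bound on the error. Propositions \ref{smooth} and \ref{cont} show that neither can be dropped, whatever the method.

\section{Literature review}

Sample average approximation of multiobjective problems was studied through scalarization by Fliege and Xu \cite{FX}. Bonnel and Collonge \cite{BC} obtained Hausdorff convergence of solution sets for strictly convex problems, where weak and ordinary efficiency coincide. The recent analysis of Li, Wang and Chen \cite{LWC} concerns Pareto stationarity. For random search, Sch\"utze et al.\ \cite{SCTT} assume that every weakly efficient point is efficient. Huang and Zabinsky \cite{HZ} show that regions meeting the Pareto set are asymptotically retained and lie in a relaxation of it.

Several ingredients of our construction are known. In scalar optimization, slowly vanishing tolerances recover the whole solution set \cite[Theorem 7.31]{RW}. Theorem \ref{main}a) is the vector form of this fact. Regularization of the unstable Pareto problem goes back to Molodtsov \cite{Mol} and Nefedov \cite{Nef84,Nef86}, and Theorem \ref{main}b) belongs to that tradition. We claim no essential novelty for these two assertions. Bounded trade-offs and enlarged cones are due to Geoffrion \cite{Geo} and Henig \cite{Hen}, and limits of the corresponding approximate solutions are studied in \cite{GHNS}. Our dominance relation is close to the higher-order proper efficiency of Ginchev, Guerraggio and Rocca \cite{GGR}. Its parameter is chosen by the method of Lepski \cite{Lep}.

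Recovering $P$ differs both from recovering the front and from recovering the properly efficient decisions. Let $F(x)=(x_1,x_2)$, and let $X\subset\R^3$ consist of the arc $\{(\cos s,\sin s,0):0\le s\le\pi/2\}$ and the points $(2,0,0)$, $a=(0,1,1)$, $b=(1,0,1)$. The point $a$ is Pareto optimal, but lies at distance at least $1$ from all properly efficient points. The point $b$ lies at distance at least $1$ from $P$, although it is weakly efficient and $F(b)$ is in the closure of the front. A correct rule must keep $a$ and discard $b$. To our knowledge, no earlier rule has been shown to converge to $P$ for all semialgebraic problems. The main new step is Lemma \ref{outer}.

\section{Tame multiobjective optimization problems}

Throughout, $X\subset\R^n$ is nonempty and compact, and $F:X\to\R^m$ has upper semicontinuous components and satisfies $|F|\le M$. All norms are maximum norms, vector inequalities are componentwise, and $\one=(1,\dots,1)$. A $t$-net of a set is a subset within distance $t$ of each of its points. The distance $d_H$ does not distinguish a set from its closure. Distances involving the empty set are $+\infty$. Put
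\[
H=\{(x,z):x\in X,\ z\le F(x)\},\qquad Y=F(X)-\R^m_+,
\]
\[
\Gamma=\{(x,F(x)):x\in P\},\qquad
\rho(z)=\max\{|w-z|:w\in Y,\ w\ge z\}\quad(z\in Y).
\]
The sets $H$ and $Y$ are closed. For $z\in Y$, a maximizer of $\sum_jF_j$ on the compact set $\{x:F(x)\ge z\}$ belongs to $P$. Hence $P\ne\emptyset$ and
\begin{equation}\label{rho}
\dist(z,F(P))\le\rho(z).
\end{equation}
A point $(x,z)\in H$ has $\rho(z)=0$ if and only if it belongs to $\Gamma$.

An {\it o-minimal structure} is a family of subsets of the spaces $\R^k$, called definable, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A function is definable if its graph is. Anything specified by a first-order formula in definable objects is definable; this includes closures, distances and infima. We use two standard facts \cite[Chapters 3 and 4]{vdD}.

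\smallskip
(O1) A definable set is a finite union of locally closed definable sets (cells).

(O2) Definable sets have a dimension, which is monotone under inclusion and invariant under definable bijections. For nonempty $A\subseteq\R^k$ it lies in $\{0,\dots,k\}$, and $\dim(\bar A\setminus A)<\dim A$, where $\dim\emptyset=-\infty$.

\begin{defn}
(Gauges and tameness). A gauge is an increasing homeomorphism $\phi$ of $[0,1]$ with $\phi(t)\le t^2$. We write $\phi_k$ for its $k$-th iterate and $\phi_{-k}$ for the inverse of $\phi_k$. The problem $(X,F)$ is $\phi$-tame if $F$ is definable in an o-minimal structure with the following property: for every definable $g:(0,1)\to(0,\infty)$ there is an integer $N\ge2$ such that $g\ge\phi_N$ on $(0,1/N]$.
\end{defn}

{\bf Examples} of tame problems.

{\bf E1.} Let $\phi(t)=t^2$. Semialgebraic and globally subanalytic problems are $\phi$-tame, because functions of one variable in these structures grow at most polynomially \cite{DM96}. This covers polynomial and piecewise affine criteria, and criteria analytic near a semialgebraic $X$.

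{\bf E2.} Let $\phi(t)=\exp(2-2/t)$. Problems definable in the structure $\R_{\rm an,exp}$ are $\phi$-tame. Indeed, definable functions of one variable are eventually bounded by iterated exponentials \cite{DM94}, and $\phi(t)\le\exp(-1/t)$ for $t\le1/2$. This covers $F(x)=\E f(x,\omega)$ whenever $f$ and the density of $\omega$ are globally subanalytic. Such integrals are sums of products of globally subanalytic functions and their logarithms \cite{CLR,CM}.

\smallskip
Fix a gauge $\phi$. For $d\in\R^m$ let $d^+=\max\{0,d_1,\dots,d_m\}$ be the largest gain and $d^-=(-d)^+$ the largest loss.

\begin{defn}
($(q,r)$-efficiency). For an integer $q\ge1$ and $0<r<1$ put
\[
D=D(q,r)=\{d\in\R^m:\ d^-<\phi_q(\min\{r,d^+\})\}.
\]
A decision $x\in X$ is $(q,r)$-efficient if $F(y)-F(x)\notin D$ for all $y\in X$. For given $q,r$, a vector $z$ is rejected with margin $t>0$ if $w-z-t\one\in D$ for some $w\in Y$.
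\end{defn}

Thus a change counts as an improvement if its loss is negligible compared with its gain. If $d\in D$ and $d'\ge d$, then $d'\in D$. Consequently, rejection with some margin implies rejection with any smaller margin. We also have two further properties.

\smallskip
(D1) If $z$ is rejected with margin $t$ and $|z'-z|\le t/2$, then $z'$ is rejected with margin $t/2$.

(D2) If $z\in Y$, $0<s\le r\le1/2$ and $\rho(z)\ge s$, then $z$ is rejected with margin $\phi_{q+2}(s)$.

\smallskip
Property (D1) follows from $w-z'-(t/2)\one\ge w-z-t\one$. For (D2), take $w\in Y$ with $w\ge z$ and $|w-z|\ge s$. Put $t=\phi_{q+2}(s)\le s/2$ and $d=w-z-t\one$. Then $\min\{r,d^+\}\ge s/2\ge\phi(s)$ and $d^-\le t<\phi_{q+1}(s)$, so $d\in D$.

\begin{lem}\label{inner}
(Density of $(q,r)$-efficient points).

a) For every $\eta>0$ there is $r_0>0$ such that, for all $q\ge1$ and $r\le r_0$, each point of $F(P)$ is within $\eta$ of $F(x)$ for some $(q,r)$-efficient $x$.

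b) If the problem is $\phi$-tame, there is $N$ such that, for all $q\ge N$ and $r\le1/N$, each point of $\Gamma$ is within $r$ of $(x,F(x))$ for some $(q,r)$-efficient $x$.
\end{lem}

{\it Proof.}
a) We use the augmented Chebyshev scalarization \cite{SC}. Let $\bar z\in F(P)$, $\alpha>0$ and $U(d)=\min_jd_j+\alpha\sum_jd_j$. Let $x_\alpha$ maximize the upper semicontinuous function $U(F(x)-\bar z)$ on $X$. The maximum is nonnegative, so $F(x_\alpha)\ge\bar z-2mM\alpha\one$. Every cluster point of $F(x_\alpha)$ as $\alpha\to0$ therefore lies in $Y\cap(\bar z+\R^m_+)=\{\bar z\}$. Thus $F(x_\alpha)\to\bar z$.

Since $U$ is superadditive, each $d=F(y)-F(x_\alpha)$ satisfies
\[
0\ge U(d)\ge-d^-+\alpha(d^+-md^-).
\]
As $\phi_q(\min\{r,d^+\})\le rd^+$, the point $x_\alpha$ is $(q,r)$-efficient whenever $r\le\alpha/(1+m\alpha)$. Apply this to each point $\bar z$ of a finite $\eta/2$-net of $F(P)$.

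b) By (O1), $\Gamma$ is a finite union of cells $C$, and each set $\bar C\setminus C$ is closed. The sets
\[
\Gamma_s=\bigcup_C\{u\in\bar C:\dist(u,\bar C\setminus C)\ge s\},\qquad 0<s\le1,
\]
form a definable family of compact subsets of $\Gamma$ that increases to $\Gamma$ as $s\downarrow0$. Let $\sigma(t)$ be half the supremum of those $s$ for which $\Gamma_s$ is a $t$-net of $\Gamma$. Since $\Gamma$ has a finite $t$-net, $\sigma(t)>0$. The function $\sigma$ is definable and nondecreasing, and $\Gamma_{\sigma(t)}$ is a $t$-net. Consider the definable function
\[
g(t)=\inf\bigl(\{1\}\cup\{(w-z)^-:(x,z)\in\Gamma_{\sigma(t)},\ w\in Y,\ (w-z)^+\ge t\}\bigr).
\]
Suppose $g(t)=0$. A minimizing sequence is bounded, because $w\le M\one$ and $(w-z)^-\to0$. A cluster point gives $(x,z)\in\Gamma_{\sigma(t)}$ and $w\in Y$ with $w\ge z$, $w\ne z$. This contradicts $x\in P$. Hence $g>0$, and $g\ge\phi_N$ on $(0,1/N]$ for some $N$.

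Let $q\ge N$, $r\le1/N$, $(x,F(x))\in\Gamma_{\sigma(r)}$ and $d=F(y)-F(x)$ with $y\in X$. If $d^+=0$, then $d\notin D$. Otherwise put $t=\min\{r,d^+\}$. Since $\Gamma_{\sigma(r)}\subseteq\Gamma_{\sigma(t)}$, we get $d^-\ge g(t)\ge\phi_q(t)$, and again $d\notin D$. So all decisions in the $r$-net $\Gamma_{\sigma(r)}$ are $(q,r)$-efficient. \eop

The opposite estimate is harder. The function $\rho$ is only upper semicontinuous, so compactness gives no positive lower bound for it away from $\Gamma$. We show that a point with very small $\rho$ is close to a set of lower dimension, and inherits its rejection from that set.

\begin{lem}\label{outer}
(Uniform rejection away from the Pareto set). If the problem is $\phi$-tame, there is $N$ with the following property. For all $q\ge N$ and $r\le1/N$, if $(x,z)\in H$ and $\dist((x,z),\Gamma)\ge r$, then $z$ is rejected with margin $\phi_{q^2-1}(r)$.
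\end{lem}

{\it Proof.}
For $u=(x,z)\in H$ write $\rho(u)=\rho(z)$, and call $u$ rejected if $z$ is. The set $K_0=\{(x,z)\in H:z\ge-(M+1)\one\}$ is compact and contains $\bar\Gamma$. Put $A_0=K_0\setminus\bar\Gamma$ and, recursively,
\[
G_l=\{(u,\rho(u)):u\in A_l\},\qquad A_{l+1}=\{u\in A_l:(u,0)\in\overline{G_l}\}.
\]
Each $A_l$ is definable and relatively closed in $A_0$, so $K_l=A_l\cup\bar\Gamma$ is compact. Since $\rho>0$ on $A_0$, we have $A_{l+1}\times\{0\}\subseteq\overline{G_l}\setminus G_l$. By (O2), $\dim A_{l+1}<\dim G_l=\dim A_l$ unless $A_l$ is empty. Therefore $K_L=\bar\Gamma$ for $L=n+m+1$.

For $0\le l<L$ consider the definable function
\[
g_l(t)=\inf\bigl(\{1\}\cup\{\rho(u):u\in K_l,\ \dist(u,K_{l+1})\ge t\}\bigr).
\]
The points $u$ occurring here form a compact subset of $A_l\setminus A_{l+1}$. If $g_l(t)$ were zero, a cluster point of a minimizing sequence would belong both to this subset and to $A_{l+1}$. Hence $g_l>0$. Choose $N_0\ge2^L$ such that $g_l\ge\phi_{N_0}$ on $(0,1/N_0]$ for all $l<L$.

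Let $r\le1/N_0$, and define $t_L=r$ and $t_l=\phi_{q+N_0+3}(t_{l+1})$. We prove by downward induction on $l$ that
\begin{equation}\label{ind}
\text{each $u\in K_l$ with $\dist(u,\Gamma)\ge2^{-l}r$ is rejected with margin $t_l$.}
\end{equation}
For $l=L$ there are no such points. Let $l<L$, take $u$ as in (\ref{ind}), and put $s=\phi(t_{l+1})$. Then $t_l\le s\le t_{l+1}/2$ and $s\le r^2\le2^{-L}r$.

Suppose first that $|u-u'|<s$ for some $u'\in K_{l+1}$. Then
\[
\dist(u',\Gamma)\ge2^{-l}r-2^{-L}r\ge2^{-l-1}r,
\]
so $u'$ is rejected with margin $t_{l+1}$. By (D1), $u$ is rejected with margin $t_{l+1}/2\ge t_l$.

Otherwise $\dist(u,K_{l+1})\ge s$, and $\rho(u)\ge g_l(s)\ge\phi_{N_0+1}(t_{l+1})$. By (D2), $u$ is rejected with margin $\phi_{q+N_0+3}(t_{l+1})=t_l$. This proves (\ref{ind}).

Choose $N\ge N_0$ so that $L(q+N_0+3)\le q^2-1$ for all $q\ge N$. For such $q$ we have $t_0\ge\phi_{q^2-1}(r)$, and (\ref{ind}) with $l=0$ settles the points of $K_0$. On $H\setminus K_0$ we have $\rho>1$, and (D2) gives the margin $\phi_{q+2}(r)\ge\phi_{q^2-1}(r)$. \eop

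\section{Approximation of the Pareto set}

Let $X_i\subset\R^n$ and $F^i:X_i\to\R^m$, $i=1,2,\dots$, be approximate problems. We measure their error by the distance between hypographs.

\begin{defn}
($\tau$-closeness). A problem $(X',F')$ is $\tau$-close to $(X,F)$ if

{\rm(A)} for each $x\in X$ there is $x'\in X'$ with $|x-x'|\le\tau$ and $F'(x')\ge F(x)-\tau\one$;

{\rm(B)} for each $x'\in X'$ there is $x\in X$ with $|x-x'|\le\tau$ and $F(x)\ge F'(x')-\tau\one$.
\end{defn}

Fix a reference sequence $\delta_i\in(0,1)$ with $\delta_i\to0$. Our assumption on the errors is the following.

\smallskip
(C) There is an integer $\nu\ge0$ such that $(X_i,F^i)$ is $\phi_{-\nu}(\delta_i)$-close to $(X,F)$ for all large $i$.

\smallskip
Neither $\nu$ nor the index from which closeness holds has to be known.

\smallskip
{\bf Examples} of sequences satisfying (C).

{\bf E3.} Suppose the problems are $O(i^{-\beta})$-close for some $\beta>0$. Then (C) holds with $\delta_i=1/(i+1)$ and any gauge, because $\phi_{-1}(t)\ge\sqrt t$.

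{\bf E4.} Suppose the $X_i$ are uniformly bounded and $F^i$ converges to $F$ graphically from below, as in \cite{Norkin}. This means that $\lim_iX_i=X$, that $\limsup_iF^i(x_i')\le F(x)$ whenever $X_i\ni x_i'\to x$, and that each $x\in X$ has such a sequence with $F^i(x_i')\to F(x)$. Then (C) holds for some sequence $\delta_i\to0$.

To see this, fix $\tau>0$. If (B) failed at points $x_i'$ for infinitely many $i$, a cluster point $x$ of these points would serve in (B) along a subsequence, a contradiction. If (A) failed along a subsequence at points $x_i\to x$, then eventually $F(x_i)\le F(x)+(\tau/2)\one$. A sequence $x_i'\to x$ with $F^i(x_i')\to F(x)$ would then serve in (A). So $\tau$-closeness holds for all large $i$.

\medskip
{\bf The selection rule.} For $q=1,2,\dots$ put
\[
\tau_{iq}=\phi_{-q}(\delta_i),\qquad r_{iq}=\phi_{-q^2-q}(\delta_i),\qquad Q_i=\max\{q:r_{iq}\le1/q\}.
\]
The numbers $\tau_{iq}\le r_{iq}$ increase with $q$ and tend to zero for fixed $q$. Hence $Q_i$ is finite, $Q_i\to\infty$, and $r_{iq}\le1/Q_i$ for $q\le Q_i$. For $q\le Q_i$ let $S_{iq}$ consist of the pairs $(x',F^i(x'))$, $x'\in X_i$, such that
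\begin{equation}\label{filter}
F^i(y')-F^i(x')-2\tau_{iq}\one\notin D(q,r_{iq})\quad\text{for all }y'\in X_i.
\end{equation}
Let $q_i$ be the least $q\le Q_i$ such that
\begin{equation}\label{lepski}
d_H(S_{iq},S_{iq'})\le6r_{iq'}\quad\text{whenever }q<q'\le Q_i.
\end{equation}
The value $q=Q_i$ always qualifies. The output is $S_i=S_{iq_i}$, and $\hat X_i\subseteq X_i$ denotes its set of decisions. The rule uses only $\phi$, $\delta_i$ and the data $(X_i,F^i)$.

\begin{thm}\label{main}
(Exact convergence of approximate solutions). Let $X$ be compact, let $F$ be bounded with upper semicontinuous components, and let {\rm(C)} hold. Then:

a) $\lim_iX_i^*(\epsilon+2\tau_{iQ_i}\one)=X^*(\epsilon)$ for every $\epsilon\in\R^m$, that is, the lower and upper limits both equal $X^*(\epsilon)$;

b) $d_H(F^i(\hat X_i),F(P))\to0$;

c) if the problem is $\phi$-tame, there is an integer $k$, depending only on $X,F,\phi,\nu$, such that for all large $i$
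\[
\max\bigl\{d_H(\hat X_i,P),\ d_H(F^i(\hat X_i),F(P))\bigr\}\le d_H(S_i,\Gamma)\le9\,\phi_{-k}(\delta_i).
\]
The right side tends to zero. For $\phi(t)=t^2$ it equals $9\delta_i^{\theta}$ with $\theta=2^{-k}$.
\end{thm}

{\it Proof.}
We first record two comparisons, valid when $(X_i,F^i)$ is $\tau$-close to $(X,F)$. Let $x\in X$ and take $x'$ from (A). For each $y'\in X_i$, the point $y$ supplied by (B) satisfies
\begin{equation}\label{c1}
F^i(y')-F^i(x')-2\tau\one\le F(y)-F(x).
\end{equation}
Conversely, let $x'\in X_i$, take $x$ from (B), and put $z=F^i(x')-\tau\one$. Then $(x,z)$ belongs to $H$ and is within $\tau$ of $(x',F^i(x'))$. For each $w\in Y$, condition (A) supplies $y'\in X_i$ with $F^i(y')\ge w-\tau\one$, so that
\begin{equation}\label{c2}
F^i(y')-F^i(x')-2\tau\one\ge w-z-4\tau\one.
\end{equation}

a) For large $i$ the problems are $\tau_i$-close, where $\tau_i=\tau_{iQ_i}\to0$. By (\ref{c1}), each point of $X^*(\epsilon)$ is within $\tau_i$ of $X_i^*(\epsilon+2\tau_i\one)$. By (\ref{c2}) and $z\le F(x)$, each point of the latter set is within $\tau_i$ of some $x_i\in X^*(\epsilon+4\tau_i\one)$. Let $x_i\to\bar x$ along a subsequence. If $F(y)>F(\bar x)+\epsilon$ for some $y$, upper semicontinuity gives $F(y)>F(x_i)+\epsilon+4\tau_i\one$ far along the subsequence, which is impossible. Thus $\bar x\in X^*(\epsilon)$.

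For the other assertions let $i$ be large, with $Q_i\ge4$, and let $\max\{\nu,3\}\le q\le Q_i$. Write $r=r_{iq}\le1/4$ and $\tau=\tau_{iq}=\phi_{q^2}(r)$. The problems are $\tau$-close, and
\begin{equation}\label{sizes}
4\tau\le\phi_{q^2-1}(r)\le\phi_{q+2}(r)\le\phi_q(r)\le r.
\end{equation}
We claim two facts.

\smallskip
(I) If $x$ is $(q,r)$-efficient, then $(x,F(x))$ is within $2r$ of $S_{iq}$.

(II) Each point of $S_{iq}$ is within $\tau$ of some $(x,z)\in H$ such that $z$ is not rejected with margin $4\tau$.

\smallskip
Fact (II) follows from (\ref{filter}) and (\ref{c2}). For (I), take $x'$ from (A). By (\ref{c1}) it satisfies (\ref{filter}). By (B) there is $y\in X$ with $F(y)\ge F^i(x')-\tau\one\ge F(x)-2\tau\one$. The vector $d=F(y)-F(x)$ is not in $D$, while $d^-\le2\tau<\phi_q(r)$. This forces $d^+<r$. Therefore
\[
F(x)-\tau\one\le F^i(x')\le F(y)+\tau\one\le F(x)+(r+\tau)\one,
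\]
which proves (I).

b) Take $q=Q_i$, so that $r\to0$. In (II) we have $\rho(z)<r$, by (D2) and (\ref{sizes}). By (\ref{rho}), all criterion vectors in $S_{iQ_i}$ are within $2r$ of $F(P)$. By Lemma \ref{inner}a) and (I), for every $\eta>0$ and all large $i$, each point of $F(P)$ is within $\eta+2r$ of such a vector. Finally, $d_H(S_i,S_{iQ_i})\le6/Q_i\to0$ by (\ref{lepski}).

c) Let $N\ge\max\{\nu,4\}$ serve in both Lemma \ref{inner}b) and Lemma \ref{outer}, and let $i$ be so large that also $Q_i\ge N$. For $N\le q\le Q_i$ we have $r\le1/N$. By Lemma \ref{inner}b) and (I), each point of $\Gamma$ is within $3r$ of $S_{iq}$. By Lemma \ref{outer}, (II) and (\ref{sizes}), each point of $S_{iq}$ is within $r+\tau$ of $\Gamma$. Hence
\[
d_H(S_{iq},\Gamma)\le3r_{iq}\qquad(N\le q\le Q_i).
\]
Since $r_{iq}$ increases with $q$, the value $q=N$ passes the test (\ref{lepski}). So $q_i\le N$ and $d_H(S_i,S_{iN})\le6r_{iN}$. It follows that $d_H(S_i,\Gamma)\le9r_{iN}$, which is the stated bound with $k=N^2+N$. The remaining inequality holds because coordinate projections do not increase $d_H$. \eop

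By E1, assertion c) applies to all analytic criteria on a square. It cannot be extended to all smooth ones. The argument uses Baire category in the manner of Le Cam and Schwartz \cite{LS}.

\begin{prop}\label{smooth}
(Smoothness cannot replace tameness). Let $X=[0,1]^2$, and let $\delta_i>0$ be arbitrary. No rule, deterministic or randomized, that computes $\hat X_i\subseteq X$ from the first $i$ approximate problems achieves $d_H(\hat X_i,P)\to0$ in probability for all $F\in C^\infty(X,\R^2)$ and all sequences of $\delta_i$-close approximations.
\end{prop}

{\it Proof.}
Let $C\subset[0,1]$ be the Cantor set. Every open set is the positivity set of a nonnegative smooth function. Hence there is a smooth $G=(G_1,G_2)$ on $[0,1]$ such that $G_1'\ge0$ is nonzero exactly on the open left halves of the gaps of $C$, and $G_2'\le0$ is nonzero exactly on their open right halves. Both endpoints of a gap are dominated by its midpoint. If $c\in C$ is not such an endpoint, a whole gap lies between $c$ and any other point of $[0,1]$, so $c$ is Pareto optimal for $G$. Points of both kinds are dense in $C$.

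For $c\in C$ let
\[
F_c(u,v)=G(u)-v\bigl(1-v+(u-c)^2\bigr)\one.
\]
The subtracted term is positive except when $v=0$ or $(u,v)=(c,1)$. Let $V(c)$ be the supremum of $v$ over the Pareto set of $F_c$. Then $V=0$ at the endpoints of gaps and $V=1$ elsewhere on $C$. So $V$ is nowhere continuous on $C$.

Give the rule the problems $(X,F_{c_i})$, where $c_i$ is the ternary expansion of $c$ with digits $0$ and $2$, cut after $k_i$ digits, and $2\cdot3^{-k_i}\le\delta_i$. These problems are $\delta_i$-close to $(X,F_c)$ and are locally constant in $c\in C$. Let $V_i(c)$ be the expected supremum of $v$ over $\hat X_i$, with $\sup\emptyset=0$. Then $V_i$ is continuous on $C$. Convergence of the rule would give $V_i\to V$ pointwise. By Baire's theorem $V$ would then have a point of continuity, a contradiction. \eop

\section{Multi-criteria random search and its convergence to the Pareto set}

Let now $F(x)=\E f(x,\omega)$, where $f$ is jointly measurable and
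\begin{equation}\label{moment}
\sup_{x\in X}\E|f(x,\omega)|^p<\infty\quad\text{for some }p>1.
\end{equation}
Fix a probability measure $\mu$ on $X$. We modify the interactive search of \cite{Norkin} so that iteration $i$ has three steps.

1. Draw one point from $\mu$, independently of the past. The decision maker may add other points of $X$, chosen measurably from the past. Let $X_i$ be the set of all points generated so far. Its size must be bounded by a fixed polynomial in $i$.

2. Draw a fresh i.i.d.\ sample $\omega_{i1},\dots,\omega_{ii}$. For $x\in X_i$ let $F^i(x)$ be the average of the vectors $f(x,\omega_{ij})$, after each component has been clipped to $[-i^{1/4},i^{1/4}]$.

3. Apply the rule (\ref{filter}), (\ref{lepski}) with $\delta_i=1/(i+1)$.

\smallskip
For bounded $f$, step 2 eventually gives the ordinary sample average. Since $F$ may be discontinuous, the search must be able to find points that are both near a given decision and almost as good. Put
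\[
W(x,t)=\{y\in X:|y-x|\le t,\ F(y)\ge F(x)-t\one\}.
\]

(R) There is an integer $\kappa\ge1$ such that $\mu(W(x,t))\ge\phi_\kappa(t)$ for all $x\in X$ and $0<t\le1/\kappa$.

\smallskip
Any bound $\mu(W(x,t))\ge ct^a$ with $a,c>0$, uniform in $x$ for small $t$, implies (R) for every gauge. In particular, (R) holds for H\"older continuous $F$ on a convex body with uniform $\mu$. For tame problems a qualitative condition suffices.

\begin{lem}\label{access}
Let the problem be $\phi$-tame, and let $\mu$ dominate a positive multiple of Lebesgue measure on $X$. If every $W(x,t)$, $t>0$, has an interior point in $\R^n$, then {\rm(R)} holds. This is the case when $F$ is continuous and $X$ is the closure of its interior.
\end{lem}

{\it Proof.}
Let $g(t)$ be the infimum over $x\in X$ of the supremum of the side lengths of cubes contained in $W(x,t)$. This function is definable. Take a finite $t/2$-net $\{(x_j,F(x_j))\}$ of the graph of $F$. Each $W(x,t)$ contains one of the sets $W(x_j,t/2)$, so $g(t)>0$. Now $\mu(W(x,t))\ge c\,g(t)^n$ for some $c>0$, and tameness applies to the function $cg^n$. \eop

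\begin{lem}\label{sampling}
Under (\ref{moment}) and {\rm(R)}, condition {\rm(C)} holds with probability one, with $\delta_i=1/(i+1)$ and a nonrandom $\nu$.
\end{lem}

{\it Proof.}
Let $t_i=\phi_{-\kappa}(i^{-1/2})$, so that $i^{-1/2}\le t_i\to0$. The graph of $F$ is bounded and therefore has a $t_i$-net of $O(i^{(n+m)/2})$ points $(x_j,F(x_j))$. For large $i$, the first $i$ draws from $\mu$ all miss a given $W(x_j,t_i)$ with probability at most $\exp(-\sqrt i)$. By the Borel--Cantelli lemma, almost surely for all large $i$ the set $X_i$ meets all these sets. It then meets $W(x,2t_i)$ for every $x\in X$.

By (\ref{moment}), clipping changes expectations by $O(i^{-(p-1)/4})$, uniformly in $x$. Condition on $X_i$ and apply Hoeffding's inequality. A given component of $F^i(x)$ deviates from its mean by more than $i^{-1/8}$ with probability at most $2\exp(-i^{1/4}/2)$. These bounds remain summable after a union over components and over $x\in X_i$. Hence, almost surely,
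\[
\Delta_i=\max_{x\in X_i}|F^i(x)-F(x)|=O(i^{-\beta}),\qquad\beta=\min\{1/8,(p-1)/4\}.
\]
Thus the problems are eventually $(2t_i+\Delta_i)$-close; in (B) one takes $x=x'$.

Since $\phi_{-1}(s)\ge\sqrt s$, there is $l$, depending only on $\kappa$ and $\beta$, with $\max\{t_i,\Delta_i\}\le\phi_{-l}(\delta_i)$ for large $i$. Also $3s\le\phi_{-1}(s)$ for $s\le1/9$. So (C) holds with $\nu=l+1$. \eop

Applying Theorem \ref{main} on the event provided by Lemma \ref{sampling} proves the following result.

\begin{thm}\label{mrs}
(Convergence of random search to the Pareto set). Let $X$ be compact, let $F$ have upper semicontinuous components, and let (\ref{moment}) and {\rm(R)} hold. Then, with probability one, assertions a) and b) of Theorem \ref{main} hold, the first for all $\epsilon$ simultaneously. If the problem is $\phi$-tame, there is a nonrandom $k$ such that, with probability one,
\[
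d_H(\hat X_i,P)\le9\,\phi_{-k}\bigl(1/(i+1)\bigr)\quad\text{for all large }i.
\]
In particular, for semialgebraic or globally subanalytic $F$ and $\phi(t)=t^2$, there is $\theta>0$ such that $d_H(\hat X_i,P)=O(i^{-\theta})$ almost surely.
\end{thm}

The algorithm does not use $p$ or $\kappa$, and its first $i$ iterations require polynomially many simulations. Some condition such as (R) is unavoidable: under continuity alone, no algorithm closes the gap in \cite[Theorem 2]{Norkin}.

\begin{prop}\label{cont}
(Continuity alone is insufficient). Consider adaptive randomized algorithms that learn $F$ through finitely many exact evaluations per iteration. None of them produces sets converging in probability, in the distance $d_H$, to $X^*(0)=P$ for every continuous $F:[0,1]\to\R$.
\end{prop}

{\it Proof.}
Suppose such an algorithm exists, and let $c_k=2-2^{-k}$ for $k\ge-1$. We construct continuous functions $F_k$ and nondegenerate closed intervals $I_k,J_k$, $k\ge0$. The function $F_k$ will attain its maximum $c_k$ exactly on $I_k$ and will equal $c_{k-1}$ on $J_k$. Start with $I_0=[0,1/3]$, $J_0=[2/3,1]$ and $F_0$ affine between them.

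Given $F_k$, choose $i_k\ge k$ such that output number $i_k$ on $F_k$ is within Hausdorff distance $0.1$ of $I_k$ with probability above $0.9$. Almost surely only finitely many points have been evaluated by then. So, along any infinite sequence of disjoint intervals, the probability of containing an evaluated point tends to zero. Choose intervals $J_{k+1}\subset I_k$ and $J_k'\subset J_k$ that are both missed with probability above $0.9$. Obtain $F_{k+1}$ by adding to $F_k$ a trapezoidal function of height $c_{k+1}-c_{k-1}$ supported in $J_k'$. Let $I_{k+1}$ be the interval under its top.

The heights are summable, so $F_k$ converges uniformly to a continuous $F$. By construction $F=F_k$ outside $J_k'\cup J_{k+1}$. Run the algorithm on $F$ and on $F_k$ with the same random seed. This shows that output number $i_k$ on $F$ is within $0.1$ of $I_k$ with probability above $0.8$. Convergence on $F$ would therefore give $d_H(I_k,P)<0.15$ for all large $k$. But $I_k$ alternates between $[0,1/3]$ and $[2/3,1]$, so $d_H(I_k,I_{k+1})\ge1/3$, a contradiction. \eop

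\section{Multiobjective control of an insurance company in discrete time}

We apply the results to the capital process considered in \cite{Norkin}, under a barrier strategy. The decision $x=(y^0,b)\in X=[0,B]^2$ consists of the initial capital and the barrier. Dividends and capital satisfy
\[
u_t=\max\{y^t-b,0\},\qquad y^{t+1}=\min\{y^t,b\}+Z^t.
\]
The net incomes $Z^0,\dots,Z^{T-1}$ have finite moments of some order $p>1$. Let $\chi_t$ be the indicator of the event $y^0,\dots,y^t\ge0$, and let $\gamma\in(0,1]$. We maximize discounted dividends before ruin and the survival probability, and minimize the initial capital:
\[
F(x)=\E\Bigl(\sum_{t=0}^T\gamma^tu_t\chi_t,\ \ \chi_T,\ \ -y^0\Bigr).
\]

Each $y^t$ is nondecreasing and $1$-Lipschitz in $x$. Hence $\chi_t$ is nondecreasing and upper semicontinuous, and $u_t\ge0$ is $2$-Lipschitz. Moreover, $u_0\le B$ and $u_t\le|Z^{t-1}|$ for $t\ge1$. So (\ref{moment}) holds, $F$ is upper semicontinuous by Fatou's lemma, and
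\[
F(x')\ge F(x)-2(T+1)|x'-x|\one\qquad\text{for }x'\ge x.
\]
Let $\mu$ be the law of the componentwise minimum of $B\one$ and a uniform point $\xi\in[0,B+1]^2$. For $s\le1$, this minimum lies in $W(x,s)$ whenever $x\le\xi\le x+s\one/(2T+2)$. Therefore
\[
\mu(W(x,s))\ge\frac{s^2}{(2T+2)^2(B+1)^2},
\]
and (R) holds for every gauge.

By Theorem \ref{mrs}, the search recovers the front and the sets $X^*(\epsilon)$ for every such law of the incomes. If the incomes take finitely many values, then $F$ is piecewise affine and in general discontinuous. The gauge $t^2$ then gives $d_H(\hat X_i,P)=O(i^{-\theta})$ almost surely. If the incomes have a globally subanalytic joint density, the gauge of E2 gives $d_H(\hat X_i,P)\to0$ almost surely. An example is a constant premium with independent Pareto-distributed claims of rational index above one.

The difference from weak efficiency is substantial in this model. Let the incomes take finitely many values, with $|Z^t|\le\zeta$ and $T\zeta<B$. Every policy in the triangle $T\zeta<b\le y^0\le B$ survives surely, and so belongs to $X^*(0)$. None of these policies is Pareto optimal: a small decrease of $b$ raises $u_0$ and changes neither later dividends nor survival. For $\epsilon>0$, the lower bound in (\ref{sandwich}) keeps the whole triangle in the limit. The sets $\hat X_i$ eventually avoid every compact subset of its interior.

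\section{Conclusions}

For tame multiobjective problems, the Pareto set can be recovered in Hausdorff distance from sampled decisions and estimated criteria. One rule gives a power rate for all semialgebraic and globally subanalytic problems in our setting, including discontinuous ones. It requires only comparisons between sampled points. No rule recovers the Pareto set of every smooth problem, and no search recovers the weakly efficient set of every continuous problem.

The results are asymptotic. The exponent $\theta$ depends on the problem, the value supplied by our proof is very small, and $Q_i$ grows very slowly. We do not claim that these choices are optimal or suited to moderate sample sizes. Finding the best exponents for particular classes of models remains open.

\end{document}
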